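# A Short Proof of the Error Bound for Basic Neighborhood Estimation of Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Talata's Optimal Likelihood Ratio (OLR) estimator recovers the basic neighborhood of a finite-state Markov random field on $\mathbb Z^d$ from one realization observed in a region $\Lambda_n$. A short, self-contained proof of his bound on its error probability is given, using only the one-point conditional probabilities. The proof also improves the bound from $4\exp(-\frac16\log^{5/2}|\Lambda_n|)$ to $\exp(-c\log^3|\Lambda_n|)$.

**Key Words:** Markov random field; pseudo-likelihood; model selection; concentration inequality; strong consistency

## 1. Introduction

This paper concerns random fields on $\mathbb Z^d$ in which the conditional law at a site depends on finitely many other sites, called the basic neighborhood. The statistical problem is to find this set from a *single* realization, with no prior bound on its size.

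Csiszár and Talata [4] proved that a penalized version of Besag's pseudo-likelihood [2] gives a strongly consistent estimator. Löcherbach and Orlandi [8] bounded the error in estimating the radius of a configuration-dependent neighborhood, assuming Dobrushin's condition to control underestimation. Talata [9] introduced the *OLR estimator*, which runs in nearly linear time, and his main theorem [9, Theorem 1] bounds its error probability. The tools listed in [9] are the global Markov property, an occurrence bound from [4], and a concentration inequality that also covers conditioning regions not containing the basic neighborhood. The proofs are deferred to the 17-page manuscript [10]. That manuscript was not available to me, so comparisons are with the account in [9].

The proof below needs neither the global Markov property nor conditional independence, and the only conditional probabilities it estimates are entries of the one-point specification. Its main point is that two occurrences of a block at a small distance $r$ prescribe at least $r^d$ more sites than one occurrence does. Hence occurrences form clusters with exponential tails, and can be counted without first being made disjoint. This yields one concentration inequality, from which the correctness of every test made by the estimator follows deterministically. No stationarity, mixing or uniqueness of the Gibbs distribution is assumed.

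Several ideas are borrowed. The counting in Lemma 2 and the chi-square bound against overestimation follow [4]. Estimating conditional probabilities at off-center sites, given blocks that contain an outer shell, is taken from [9, Theorem 3]. The overlap estimate is a variant of one in the second moment bound of Abadi, Chazottes, Redig and Verbitskiy [1, Lemma 4.3]. Conditional centering replaces mixing as in Comets and Janžura [3]. The coloring argument is that of Hoeffding [6] and Janson [7], and the exponential variable it is applied to is standard for self-normalized sums [5].

## 2. Markov Random Fields and the Main Result

Let $X=\{X(i):i\in\mathbb Z^d\}$ take values in a finite set $A$ with $|A|\ge2$. Write $\|\cdot\|$ for the maximum norm and $\Delta_r=\{i:\|i\|\le r\}$. A *block* is an element $g\in A^\Gamma$ with $\Gamma$ finite. Its shape is $\mathcal S(g)=\Gamma$ and its size is $|g|=|\Gamma|$. Translates by $j$ are written $g^j$ and $\Gamma^j$, and $g\cup f$ joins blocks with disjoint shapes. Every block is assumed to have positive probability, and $Q(f|g)$ is the conditional probability that $X$ agrees with $f$, given that it agrees with $g$. Logarithms are natural.

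**Definition 1.** *$X$ is a Markov random field with basic neighborhood $\Gamma_0$, a finite subset of $\mathbb Z^d\setminus\{0\}$, if the following hold.*

(i) *For all $j\in\mathbb Z^d$, $b\in A^{\{0\}}$ and blocks $g$ with $\Gamma_0\subseteq\mathcal S(g)$ and $0\notin\mathcal S(g)$,*
$$Q(b^j|g^j)=Q(b\,|\,g|_{\Gamma_0}).\tag{1}$$

(ii) *For each $i\in\Gamma_0$ there are $b\in A^{\{0\}}$ and $f,f'\in A^{\Gamma_0}$, differing only at $i$, with $Q(b|f)\ne Q(b|f')$.*

Condition (ii) is the case $\Gamma=\Gamma_0$, $\Gamma'=\Gamma_0\setminus\{i\}$ of the minimality condition in [9]. Fix such $b,f,f'$ for each $i\in\Gamma_0$, and let $\gamma>0$ be a lower bound on the differences $|Q(b|f)-Q(b|f')|$. Let $q$ be the smallest entry of the *one-point specification* $\{Q(b|f):b\in A^{\{0\}},f\in A^{\Gamma_0}\}$. Then $0<q\le1/|A|\le1/2$.

**Lemma 1.** *Blocks $f,g$ with disjoint shapes satisfy $q^{|f|}\le Q(f|g)\le e^{-q|f|}$.*

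*Proof.* If $|f|=1$, then by (1) $Q(f|g)$ is an average of entries of the specification, so it lies in $[q,1-q]$. The chain rule gives the general case. □

The sample is $X(\Lambda_n)$, where $\Lambda_1\subsetneq\Lambda_2\subsetneq\cdots$ are finite. Put $L=\log|\Lambda_n|$; the dependence on $n$ is usually suppressed. Let $I_j(g)$ be the indicator that $X$ agrees with $g^j$. For integers $t\ge0$ and blocks with $\mathcal S(g)\subseteq\Delta_t$, set
$$V_t=\{j:\Delta_t^j\subseteq\Lambda_n\},\qquad N_t(g)=\sum_{j\in V_t}I_j(g).$$
The residue classes modulo $4t+1$ divide $V_t$ into $|\Delta_{2t}|$ *sieves*. Call $t$ *admissible* if, for each $h\in A^{\Delta_t}$, each sieve contains at least $L^3$ sites $j$ with $I_j(h)=1$. Let $D$ be the largest admissible $t$, or $0$ if there is none, and write
$$N(g)=N_D(g),\qquad \widehat Q(b|g)=N(g\cup b)/N(g).$$

The assumption of [9] on the regions is $|V_D|/|\Lambda_n|\to1$. It is needed here only in probability:
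$$\Pr\{D\ge1,\ |V_D|\ge(1-\varepsilon)|\Lambda_n|\}\to1\quad\text{for every }\varepsilon>0.\tag{2}$$
The requirement $D\ge1$ is implicit in [9], whose Lemma 2 asserts that $D\to\infty$. Without it the theorem would fail for line segments in $\mathbb Z^2$, where $D=0$ and the estimate is always empty.

**Lemma 2.** *Let $\alpha=1/(4\log(1/q))$. For large $n$,*
$$\Pr\{|\Delta_{2D}|\ge\alpha L\}\ge1-\exp(-|\Lambda_n|^{1/2}).$$

*Proof.* Let $\beta(t)=1-|V_t|/|\Lambda_n|$. If $j\in V_t\setminus V_{2t}$, then one of the $2^d$ corners of $\Delta_t^j$ lies in $\Lambda_n\setminus V_t$. Hence $\beta(2t)\le(1+2^d)\beta(t)\le3^d\beta(t)$.

Let $\sigma$ and $\tau$ be the largest integers with $\beta(\sigma)\le27^{-d}/2$ and $|\Delta_\tau|\le\alpha L$. By (2), $\Pr\{1\le D\le\sigma\}\to1$. For large $n$ we thus have $\sigma,\tau\ge1$. Put $t=\min\{\tau,\sigma+1\}$. Then $\beta(3t)\le\beta(8\sigma)\le1/2$. Every site of $V_{3t}$ is within distance $2t$ of each sieve of $V_t$, so each sieve has at least $M=|\Lambda_n|/(2|\Delta_{2t}|)$ sites.

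Fix a sieve and $h\in A^{\Delta_t}$. The cubes $\Delta_t^j$ centered in the sieve are disjoint. By Lemma 1, each shows $h$ with probability at least $p=q^{\alpha L}=|\Lambda_n|^{-1/4}$, given the preceding ones. The number $W$ of those showing $h$ therefore satisfies $\mathrm E\,2^{-W}\le e^{-pM/2}$. There are at most $1/p$ blocks $h$, and $|\Delta_{2t}|=O(L)$. By Markov's inequality, for large $n$,
$$\Pr\{D<t\}\le|\Delta_{2t}|\,p^{-1}\,2^{L^3}e^{-pM/2}\le\exp(-|\Lambda_n|^{1/2}).$$
In particular $t\le D\le\sigma$ has positive probability, which forces $t=\tau$. Finally, $|\Delta_{2\tau}|\ge|\Delta_{\tau+1}|>\alpha L$. □

For $i\in\Delta_D\setminus\{0\}$ and $\mathcal S(g)\subseteq\Delta_D\setminus\{0,i\}$, the logarithm of the maximum pseudo-likelihood ratio in [9, (4)] is
$$T_i(g)=\sum_{a\in A^{\{i\}}}\sum_{b\in A^{\{0\}}}N(g\cup a\cup b)\log\frac{\widehat Q(b|g\cup a)}{\widehat Q(b|g)}.\tag{3}$$
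In this notation the recursion of [9, Definition 2] reads as follows.

**Definition 2.** *Start with $\Gamma=\Delta_{D/2}\setminus\{0\}$, and visit each of its sites once, in order of nondecreasing norm. On visiting $i$, delete it from $\Gamma$ if and only if*
$$T_i(g)\le N(g)^{3/4}\quad\text{for all $g$ of shape }(\Gamma\setminus\{i\})\cup(\Delta_D\setminus\Delta_{D/2}).\tag{4}$$
*The final set is the OLR estimator $\widehat\Gamma_{OLR}$.*

**Theorem 1.** *For a Markov random field and regions satisfying (2), there is $c>0$, depending only on $d$ and $q$, such that for all large $n$*
$$\Pr\{\widehat\Gamma_{OLR}\ne\Gamma_0\}\le\exp(-c\log^3|\Lambda_n|)\le4|\Lambda_n|^{-(1/6)\log^{3/2}|\Lambda_n|}.$$

*Proof.* The first inequality is proved in Section 4. The second holds once $cL^3\ge L^{5/2}/6$. □

**Corollary 1.** *Almost surely, $\widehat\Gamma_{OLR}=\Gamma_0$ for all but finitely many $n$.*

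*Proof.* Since $|\Lambda_n|\ge n-1$, the error probabilities are summable, and the Borel–Cantelli lemma applies. □

One more probabilistic estimate is needed for Theorem 1. Call $(g,b)$ a *$t$-pair* if, for some $i\in\Delta_{t/2}$,
$$b\in A^{\{i\}}\qquad\text{and}\qquad\Gamma_0^i\cup(\Delta_t\setminus\Delta_{t/2})\subseteq\mathcal S(g)\subseteq\Delta_t\setminus\{i\}.$$

**Theorem 2.** *There is $\kappa>0$, depending only on $d$ and $q$, such that for all integers $n,t,m\ge1$, all $t$-pairs $(g,b)$ and all $0<\varepsilon\le1$,*
$$\Pr\left\{N_t(g)=m,\ \left|\frac{N_t(g\cup b)}{m}-Q(b|g)\right|\ge\varepsilon\right\}\le2e^{-\kappa\varepsilon^2m}.$$

*Remark 1.* It matters that $\kappa$ does not depend on $t$. The theorem is applied with $\varepsilon$ of order $m^{-1/8}$ and $m$ of order at least $L^4$, which gives an exponent of order at least $L^3$. A single sieve is guaranteed only $L^3$ occurrences. Hoeffding's inequality applied sieve by sieve would therefore give an exponent of order $L^2$, short of the required $L^{5/2}$.

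## 3. The Concentration Inequality

*Proof of Theorem 2.* Put $s=\lceil t/2\rceil$, and divide $V_t$ into the *cells*
$$B=V_t\cap\big(sv+\{0,\dots,s-1\}^d\big),\qquad v\in\mathbb Z^d.$$
Let $B^+=\bigcup_{j\in B}\Delta_t^j$, and let $\mathrm E_B$ denote expectation given $X(\Lambda_n\setminus B^+)$. Write $I_j=I_j(g)$ and
$$N_B=\sum_{j\in B}I_j,\qquad Z_B=\sum_{j\in B}\big(I_j(g\cup b)-Q(b|g)I_j\big).$$
Both are functions of $X(B^+)$, and $|Z_B|\le N_B$. Let $i$ be the site of $b$. By (1), the $j$th term of $Z_B$ has mean zero given $X(\Lambda_n\setminus\{i+j\})$. As $i+j\in B^+$, it follows that $\mathrm E_BZ_B=0$.

*Overlaps.* Let $j,k\in B$ and $r=\|k-j\|$, so that $r<t/2$. In a coordinate direction attaining this norm, $r$ layers of $\Delta_t^k$ lie outside $\Delta_t^j$. They contain $r(2t+1)^{d-1}\ge r^d$ sites. These sites lie in the outer shell $(\Delta_t\setminus\Delta_{t/2})^k$, so $g^k$ prescribes their values. By Lemma 1,
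$$\mathrm E_B[I_jI_k]\le e^{-q\|k-j\|^d}\,\mathrm E_BI_j.\tag{5}$$

Put $\theta=q/(2\cdot3^d)$. If $I_j=1$, take $k\in B$ farthest from $j$ with $I_k=1$. Then
$$N_B\le(2\|k-j\|+1)^d\le1+3^d\|k-j\|^d,$$
so $e^{\theta N_B}\le2e^{q\|k-j\|^d/2}$. Summing over $j$ and the possible $k$, and using (5),
$$\mathrm E_B\big[N_Be^{\theta N_B}\big]\le2\sum_{j,k\in B}e^{q\|k-j\|^d/2}\,\mathrm E_B[I_jI_k]\le K\,\mathrm E_BN_B,\tag{6}$$
where $K=2\sum_{u\in\mathbb Z^d}e^{-q\|u\|^d/2}$ is finite and at least $2$.

*One cell.* Let $C=4K/\theta$ and $|\lambda|\le1/C$, and put $Y_B=\lambda Z_B-C\lambda^2N_B$. Then $|Y_B|\le2|\lambda|N_B\le\theta N_B/2$. The inequalities $e^y\le1+y+\frac12y^2e^{|y|}$ and $N_B\le(2/\theta)e^{\theta N_B/2}$ give
$$e^{Y_B}\le1+\lambda Z_B-C\lambda^2N_B+\frac{4\lambda^2}{\theta}N_Be^{\theta N_B}.$$
By (6) and $\mathrm E_BZ_B=0$, this implies $\mathrm E_Be^{Y_B}\le1$.

*All cells.* Color each cell by $v$ modulo $5$. Since $s+2t\le5s$, cells of the same color have disjoint sets $B^+$. Applying the operators $\mathrm E_B$ one at a time shows that $\mathrm E\prod e^{Y_B}\le1$, where the product is over the cells of any one color. Averaging over the $5^d$ colors and using the convexity of the exponential,
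$$\mathrm E\exp\Big(5^{-d}\sum_BY_B\Big)\le1.$$
On the event in the theorem, $\sum_BN_B=m$ and $|\sum_BZ_B|\ge\varepsilon m$. So $\sum_BY_B\ge\varepsilon^2m/(4C)$ for one of the two values $\lambda=\pm\varepsilon/(2C)$. Markov's inequality gives the claim with $\kappa=1/(4\cdot5^dC)$. □

## 4. The Estimation Error

For positive distributions $P,P'$ on $A$, let $\mathrm{KL}(P\|P')=\sum_bP(b)\log(P(b)/P'(b))$. Pinsker's inequality and the chi-square bound [11, Section 2.4] give
$$2\max_b\,(P(b)-P'(b))^2\le\mathrm{KL}(P\|P')\le\sum_b\frac{(P(b)-P'(b))^2}{P'(b)}.\tag{7}$$

*Proof of Theorem 1.* Throughout, $n$ exceeds a nonrandom threshold. Let $G$ be the event that $|\Delta_{2D}|\ge\alpha L$ and
$$|\widehat Q(b|g)-Q(b|g)|\le q^2N(g)^{-1/8}\quad\text{for all $D$-pairs }(g,b).\tag{8}$$

*The probability of $G$.* If $|\Delta_{2D}|\ge\alpha L$, then $D$ is positive, hence admissible. So $|A|^{|\Delta_D|}\le|\Lambda_n|$, and summing over the sieves gives
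$$N(g)\ge\alpha L^4\quad\text{whenever }\mathcal S(g)\subseteq\Delta_D.\tag{9}$$
Apply Theorem 2 with $\varepsilon=q^2m^{-1/8}$ to every $t\ge1$ with $|A|^{|\Delta_t|}\le|\Lambda_n|$, every $t$-pair, and every $m$ with $\alpha L^4\le m\le|\Lambda_n|$. There are at most $|\Lambda_n|$ choices for each of $t$, $m$ and the site of $b$, and at most $(|A|+1)^{|\Delta_t|}\le|\Lambda_n|^2$ choices for $g\cup b$. Together with Lemma 2, this yields
$$1-\Pr(G)\le\exp(-|\Lambda_n|^{1/2})+2|\Lambda_n|^5\exp(-\kappa q^4\alpha^{3/4}L^3)\le e^{-cL^3},$$
where $c=\kappa q^4\alpha^{3/4}/2$.

It remains to show that $\widehat\Gamma_{OLR}=\Gamma_0$ on $G$. On $G$ the radius $D$ is large, so the initial set $\Delta_{D/2}\setminus\{0\}$ contains $\Gamma_0$. By induction it suffices to prove that, if the current set $\Gamma$ contains $\Gamma_0$, then the visited site $i$ is deleted exactly when $i\notin\Gamma_0$.

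For $g$ as in (4) and $a\in A^{\{i\}}$, write $N_a=N(g\cup a)$, and let $\widehat P_a=\widehat Q(\cdot|g\cup a)$ be the empirical conditional distribution at the origin. Since $\Gamma\supseteq\Gamma_0$, each $(g\cup a,b)$ with $b\in A^{\{0\}}$ is a $D$-pair. Thus (8) applies to $\widehat P_a$.

*No overestimation.* Let $i\notin\Gamma_0$. By (1), $P=Q(\cdot|g\cup a)$ does not depend on $a$. Replacing the denominator $\widehat Q(b|g)$ in (3) by $P(b)$ adds $N(g)\,\mathrm{KL}(\widehat Q(\cdot|g)\|P)\ge0$ to the sum. Hence (7) and (8) give, for every $g$ in (4),
$$T_i(g)\le\sum_aN_a\,\mathrm{KL}(\widehat P_a\|P)\le\sum_a|A|\,q^3N_a^{3/4}\le|A|^2q^3N(g)^{3/4}\le N(g)^{3/4}.$$
So $i$ is deleted.

*No underestimation.* Let $i\in\Gamma_0$. Extending the blocks of Definition 1(ii) gives $g$ as in (4), $a,a'\in A^{\{i\}}$ and $b\in A^{\{0\}}$ with
$$|Q(b|g\cup a)-Q(b|g\cup a')|\ge\gamma.$$
By (8) and (9), $|\widehat P_a(b)-\widehat P_{a'}(b)|\ge\gamma/2$. One of these two numbers, say $\widehat P_a(b)$, therefore differs from $\widehat Q(b|g)$ by at least $\gamma/4$.

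For each extension $f$ of $g$ to $\Delta_D\setminus\{i\}$, the pair $(f,a)$ is a $D$-pair, because $\Gamma_0^i\subseteq\Delta_D$. So (8) gives $N(f\cup a)\ge(q-q^2)N(f)$, and summing over $f$ gives $N_a\ge qN(g)/2$. By (3), $T_i(g)$ is a sum of nonnegative terms, one for each value at $i$. Keeping only the term for $a$ and using (7) and (9),
$$T_i(g)\ge N_a\,\mathrm{KL}\big(\widehat P_a\|\widehat Q(\cdot|g)\big)\ge\frac{q\gamma^2}{16}N(g)>N(g)^{3/4}.$$
So $i$ is kept, which completes the induction. □

## References

[1] ABADI, M., CHAZOTTES, J.-R., REDIG, F. and VERBITSKIY, E. (2004). Exponential distribution for the occurrence of rare patterns in Gibbsian random fields. *Comm. Math. Phys.* **246** 269–294.

[2] BESAG, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24** 179–195.

[3] COMETS, F. and JANŽURA, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35** 608–621.

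[4] CSISZÁR, I. and TALATA, ZS. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

[5] DE LA PEÑA, V.H., KLASS, M.J. and LAI, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

[6] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[7] JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

[8] LÖCHERBACH, E. and ORLANDI, E. (2011). Neighborhood radius estimation for variable-neighborhood random fields. *Stochastic Process. Appl.* **121** 2151–2185.

[9] TALATA, ZS. (2014). On estimation of basic neighborhood of Markov random fields. In *Proceedings of the 2014 Joint Statistical Meetings*. American Statistical Association.

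[10] TALATA, ZS. (2014). Markov neighborhood estimation with linear complexity for random fields. *Manuscript*, as cited in [9].

[11] TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
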